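# Relocation along subspaces of $\mathbb R^d$ and the optimal depth of coupling flows

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coupling flows build diffeomorphisms of $\mathbb R^d$ from layers that change only some of the coordinates. We prove that every orientation-preserving diffeomorphism agrees on a ball with a composition of $O((d/k)^3)$ diffeomorphisms, each moving points parallel to one subspace of dimension at most $7k$.

This determines the order of the depth of coupling flows for $d\ge 80$. Every such diffeomorphism is represented exactly by $O(d)$ single-coordinate layers, and $d$ layers are necessary even if they are autoregressive. For uniform approximation, an absolute constant number of RealNVP layers suffices, with a fixed mask and no padding. This constant is independent of the target, the accuracy and the dimension.

## 1. Introduction

Invertible neural networks obtain complicated diffeomorphisms by composing simple ones. This paper studies how many factors are needed, through the following questions.

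**Question 1.** As a function of $d$, how many coupling or autoregressive layers are needed to represent every orientation-preserving diffeomorphism of $\mathbb R^d$ on a compact set?

**Question 2.** Can affine coupling networks approximate all these diffeomorphisms uniformly, at a depth that does not grow with $d$?

**Question 3.** Suppose each factor may move points only along a subspace whose dimension is a fixed small fraction of $d$. Is a number of factors independent of $d$ enough?

The first two questions come from the theory of normalizing flows. Teshima et al. [15] proved that coupling flows are universal for diffeomorphisms and left the number of layers open. Papamakarios et al. [13] asked, for distributions, whether universality is possible with fewer than order $d$ coupling layers. Many maps produce the same distribution, so approximating a given map is a stronger requirement. It is the relevant one when a flow is used to extract features or to change coordinates.

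Our starting point is the relocation method of Yang, Zhou and Zhou [17]. To move compact sets, they compress them, transport the compressed sets, and extend the result to the whole space. They avoid obstructions by lifting into an extra coordinate. We use this method to count layers. Compressing pieces to points would take at least $d+1$ rounds, because fewer families of small disjoint open sets cannot cover a $d$-cube. We therefore compress onto sets whose dimension is a fraction of $d$, which takes a bounded number of rounds. The main work is to show that each round needs boundedly many factors.

We answer Question 3 affirmatively. For $d\ge80$, we deduce that the answer to Question 1 is $\Theta(d)$ and that the answer to Question 2 is yes. Our constants are large, and we do not bound the size or conditioning of individual layers. Dimensions below $80$ are covered only after padding. Some restriction on the dimension is necessary, since no bound holds in the plane.

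Section 2 fixes notation. Section 3 proves the topological factorization theorem. Section 4 converts the factors into layers, proves the matching lower bound, and gives two examples.

## 2. Preliminaries and Notation

### 2.1 Notions from Differential Topology

Smooth means $C^\infty$. Juxtaposition of maps denotes composition, and "near $X$" means on some neighborhood of $X$.

**Definition 2.1 (Target map).** A **target map** is an orientation-preserving smooth embedding into $\mathbb R^d$ of a neighborhood of a smoothly embedded closed $d$-ball $D\subset\mathbb R^d$.

This includes every orientation-preserving diffeomorphism of $\mathbb R^d$, with $D$ any ball containing the compact set of interest.

**Definition 2.2 (Slide).** Let $U\subset\mathbb R^d$ be a linear subspace. A **slide along $U$** is an orientation-preserving diffeomorphism $h$ of $\mathbb R^d$ with $h(x)-x\in U$ for all $x$. We call $\dim U$ its **rank**. In coordinates $(u,v)\in U\times U^\perp$ we write $h(u,v)=(h_v(u),v)$.

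**Lemma 2.3 (Extension).**

1. *Every target map agrees on $D$ with a compactly supported diffeomorphism of $\mathbb R^d$.*
2. *Let $h_t$, $0\le t\le1$, be a smooth isotopy of embeddings near a compact set $X$, with $h_0=\mathrm{id}$ and $h_t(x)-x\in U$. Then $h_1$ agrees near $X$ with a compactly supported slide along $U$.*
3. *Every slide along $U$ agrees on any given compact set with a compactly supported slide along $U$.*

*Proof.* Part 1 is the disc theorem of Palais [12]; see also [7, Chapter 8]. For part 2, the velocity field of the isotopy takes values in $U$. Cut it off outside a neighborhood of the track of $X$ and integrate.

For part 3, the fiber map over $v=0$ is isotopic to the identity, as is every orientation-preserving diffeomorphism of a Euclidean space. Follow this isotopy by $(u,v)\mapsto(h_{tv}(u),v)$ and apply part 2. ∎

**Lemma 2.4 (General position).** *Let $r\le m$, and let $\zeta_1,\dots,\zeta_q:\mathcal M\to\mathbb R^m\setminus\{0\}$ be smooth, where $\mathcal M$ is a finite union of manifolds of dimension less than $qr$. For almost all $r$-dimensional subspaces $U_1,\dots,U_q$, there is no point at which $\zeta_a\perp U_a$ for every $a$.*

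*In particular, when $q=1$, almost every subspace of codimension $r$ contains no value of $\zeta_1$.*

*Proof.* Let $B_a$ range over $r\times m$ matrices. The map $(B,x)\mapsto(B_a\zeta_a(x))_a$ is a submersion, so its zero set has smaller dimension than the space of all $B$. Its projection to that space is therefore null. Take $U_a$ to be the row space of $B_a$. For the last statement, pass to orthogonal complements. ∎

### 2.2 Flow Architectures

**Definition 2.5 (Layers).**

- A **single-coordinate layer** is a slide along a coordinate axis.
- An **affine coupling layer** replaces $x_I$ by $e^{s(x_J)}\odot x_I+t(x_J)$ and fixes the other coordinates. Here $I,J$ are disjoint sets of at most $d/2$ indices each, and $s,t$ are smooth.
- An **autoregressive layer** is a diffeomorphism whose $i$-th component depends only on $x_1,\dots,x_i$ and increases in $x_i$.

Layers of the first two kinds are autoregressive after a permutation of coordinates.

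**Definition 2.6 (RealNVP).** Let $S_1=\{1,\dots,\lfloor d/2\rfloor\}$ and let $S_2$ be its complement. A **RealNVP network** [5] of depth $L$ is a composition of $L$ maps $x_I\mapsto e^{s(x_J)}\odot x_I+t(x_J)$, in which $(I,J)$ alternates between $(S_1,S_2)$ and $(S_2,S_1)$.

The next definition lets us treat Questions 1 and 2 together.

**Definition 2.7 (Cost).** The **cost** of a diffeomorphism $f$ of $\mathbb R^d$ is the least $L\in\mathbb N\cup\{\infty\}$ such that, on every compact set,

1. $f$ agrees with a composition of at most $Ld$ single-coordinate layers, and
2. $f$ is a uniform limit of compositions of at most $L$ affine coupling layers.

An affine coupling layer has cost at most $1$. Composition is continuous for uniform convergence on compact sets, so $\operatorname{cost}(fg)\le\operatorname{cost}(f)+\operatorname{cost}(g)$.

## 3. Relocation along Subspaces

Throughout this section, $k\ge1$ is an integer with $7k<d$, and
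$$q=\lfloor d/k\rfloor+1,\qquad\text{so that } qk>d.$$

For $\eta>0$, an **$\eta$-staircase** is a smooth function $\psi:\mathbb R\to\mathbb R$ with
$$\eta\le\psi(t)-t\le3\eta,\qquad 0\le\psi'\le4q.$$
It is **strict** if $\psi'>0$. Every $\eta$-staircase is a uniform limit of the strict $\eta$-staircases $(1-\delta)\psi(t)+\delta(t+2\eta)$ as $\delta\to0$. Staircases act on vectors coordinatewise.

The first lemma covers space by $q$ sets, each of which a staircase compresses to dimension less than $k$. The shifted intervals in its proof go back to Kolmogorov [9].

**Lemma 3.1.** *Let $m\le d$ and $\eta>0$. There are a smooth partition of unity $\chi_1,\dots,\chi_q$ on $\mathbb R^m$ and $\eta$-staircases $\psi_1,\dots,\psi_q$ such that:*

1. *$\psi_c$ maps each compact subset of $\operatorname{supp}\chi_c$ into a finite union of affine subspaces of dimension less than $k$.*
2. *$\chi_c$ is a product of at most $q$ functions of the form $\beta\big(\sum_i b(y_i)\big)$, with $b$ and $\beta\ge0$ smooth.*

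*Proof.* The closed sets
$$B_c=\eta\big(\mathbb Z+[\tfrac cq,\tfrac cq+\tfrac1{2q}]\big),\qquad c=1,\dots,q,$$
are pairwise disjoint. Choose $\psi_c'$ to be $\eta$-periodic, supported in $B_c$, of mean $1$, and with values in $[0,4q]$. The oscillation of $\psi_c(t)-t$ is at most $\eta$, so a suitable constant of integration makes $\psi_c$ an $\eta$-staircase.

Take smooth functions $b_c:\mathbb R\to[0,1]$ with disjoint supports and $b_c=1$ on $B_c$. Put $N_c(y)=\sum_i b_c(y_i)$. Since $\sum_cN_c\le d$, at each point some $N_c$ is at most $d/q<k$. Let $\theta:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,d/q]$, and supported in $(-\infty,k)$. Set
$$\chi_c=\theta(N_c)\prod_{j<c}\big(1-\theta(N_j)\big).$$
Then $\sum_c\chi_c=1-\prod_c(1-\theta(N_c))=1$.

On $\operatorname{supp}\chi_c$, fewer than $k$ coordinates lie in $B_c$. The map $\psi_c$ sends every other coordinate into a fixed translate of $\eta\mathbb Z$. This proves (1). ∎

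We also need to compress in the curved coordinates defined by an arbitrary diffeomorphism. The next lemma does so with $2q$ slides, however close $\psi'$ comes to zero. Haller and Teichmann [6] decompose diffeomorphisms near the identity along foliations. Here the map is not $C^1$-close to the identity.

**Lemma 3.2.** *Let $h$ be a diffeomorphism of $\mathbb R^d$, let $K$ be compact, and let $I$ be a set of at most $k$ indices. There is $\eta_0>0$ such that, for every $\eta<\eta_0$ and every strict $\eta$-staircase $\psi$, some slide $P$ along $\mathbb R^I$ satisfies:*

1. *On $K$, the map $P$ replaces $x_I$ by $\psi(x_I)$.*
2. *$hPh^{-1}$ is a composition of $2q$ slides of rank $3k$.*

*Proof.* Write $x=(p,z)$ with $p=x_I\in\mathbb R^m$.

*Step 1: the subspaces.* Let $\zeta\in\mathbb R^{d-m}$ and $\alpha_1,\dots,\alpha_q\in\mathbb R^{m+1}$ be unit vectors. The covectors
$$\big(\alpha_a\cdot(dp,\ \zeta\cdot dz)\big)\circ Dh(x)^{-1}$$
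are nonzero. The parameters $(x,\zeta,\alpha_1,\dots,\alpha_q)$ have dimension less than $2d+qk<3qk$. Lemma 2.4 gives subspaces $U_1,\dots,U_q$ of dimension $3k$ with the following property. Put $\mathcal U_a(x)=Dh(x)^{-1}U_a$. For every $x$ and $\zeta$, there is an $a$ such that $(dp,\zeta\cdot dz)$ maps $\mathcal U_a(x)$ onto $\mathbb R^{m+1}$.

Hence the open sets $W_a=\{x:dp(\mathcal U_a(x))=\mathbb R^m\}$ cover $\mathbb R^d$. Over $W_a$, the spaces $\mathcal U_a\cap\ker dp$ form a smooth bundle. At each $x$, those with $x\in W_a$ span $\ker dp$, since no $\zeta\cdot dz$ vanishes on all of them.

Choose smooth $\rho_a\ge0$, compactly supported in $W_a$, whose sum is at most $1$ and equals $1$ on $K$. Put $\lambda_a=\rho_1+\dots+\rho_a$, and let $K'$ be a compact neighborhood of $\operatorname{supp}\lambda_q$. Choose finitely many compactly supported vector fields of two kinds:

- fields $\mathbf v_{a,i}$ tangent to $\mathcal U_a$, with $dp(\mathbf v_{a,i})=e_i$ near $\operatorname{supp}\rho_a$;
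- fields $\mathbf w_{a,j}$ tangent to $\mathcal U_a\cap\ker dp$, which together span $\ker dp$ on $K'$.

By the inverse function theorem with parameters, there are smooth functions $\theta_{a,j}(y,\zeta)$, defined for $y\in K'$ and small $\zeta\in\mathbb R^{d-m}$, with two properties. They vanish at $\zeta=0$, and the time-one maps of $\sum_j\theta_{a,j}(y,\zeta)\mathbf w_{a,j}$, applied for $a=1,\dots,q$, carry $y$ to $y+(0,\zeta)$. Here and below, coefficients are held constant during each flow.

None of these choices involves $\eta$ or $\psi$. The same will be true of all implied constants in this proof.

*Step 2: an interpolation.* Fix a smooth function $\mu$ with $0\le\mu'\le1$, equal to $0$ on $(-\infty,-1]$ and to the identity on $[1,\infty)$. For $0\le\lambda\le1$ put
$$\Psi_\lambda(t)=\psi(t)-\eta\,\mu\Big(\frac{\psi(t)-t}{\eta}-4\lambda\Big).$$
Then $\Psi_0=\mathrm{id}$ and $\Psi_1=\psi$. Moreover $\partial_t\Psi_\lambda=(1-\mu')\psi'+\mu'$ and $\partial_\lambda\Psi_\lambda=4\eta\mu'$. Therefore
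$$0<\partial_t\Psi_\lambda\le4q,\qquad 0\le\partial_\lambda\Psi_\lambda\le4\eta\,\partial_t\Psi_\lambda.\tag{1}$$
Set $\omega_0=0$ and
$$\omega_a(x)=\Psi_{\lambda_a(x)}(p)-p,\qquad P(x)=(p+\omega_q(x),z).$$
The vector $\omega=(\omega_a)_a$ satisfies
$$\omega=O(\eta),\qquad \partial_z\omega=O(\eta),\qquad\partial_p\omega=O(1).\tag{2}$$

*Step 3: the intermediate maps.* Put $F_0(x)=x$. For $a\le q$, obtain $F_a(x)$ from $F_{a-1}(x)$ by the time-one map of
$$\sum_i\big(\omega_a(x)-\omega_{a-1}(x)\big)_i\,\mathbf v_{a,i}.$$
The coefficients vanish unless $x\in\operatorname{supp}\rho_a$. In that case, for small $\eta$, the trajectory stays where $dp(\mathbf v_{a,i})=e_i$. Thus the $p$-component of $F_a(x)$ is $p+\omega_a(x)$.

In particular, $P(x)=F_q(x)+(0,\zeta)$ with $\zeta=O(\eta)$. The $q$ flows at the end of Step 1 give further points $F_{q+1}(x),\dots,F_{2q}(x)=P(x)$. This defines smooth maps $F_j$ near $\operatorname{supp}\lambda_q$. They are the identity wherever $\lambda_q=0$, so we extend them by the identity.

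With $a=\min(j,q)$, we have
$$F_j(x)=\big(\Psi_{\lambda_a(x)}(p),\ z+R_j(x,\omega(x))\big),$$
where $R_j$ is smooth, is independent of $\eta$ and $\psi$, and satisfies $R_j(x,0)=0$. Let $\Delta$ be the positive diagonal matrix with entries $\partial_t\Psi_{\lambda_a(x)}(p_i)$. By (1) and (2),
$$DF_j=\begin{pmatrix}\Delta&0\\0&I\end{pmatrix}\begin{pmatrix}I+O(\eta)&O(\eta)\\O(1)&I+O(\eta)\end{pmatrix}.$$
The second factor has determinant $1+O(\eta)$. For small $\eta$, each $F_j$ is thus a proper local diffeomorphism of $\mathbb R^d$, and hence a diffeomorphism.

The points $F_{j-1}(x)$ and $F_j(x)$ are joined by a curve tangent to one distribution $\mathcal U_a$, with $a$ depending only on $j$. Their images under $h$ differ by a vector of $U_a$. So $hF_jF_{j-1}^{-1}h^{-1}$ is a slide along $U_a$, and the product of these $2q$ slides is $hPh^{-1}$. ∎

After compression comes transport. Near a set of dimension $k$, a diffeomorphism can be factored by eliminating $k$ coordinates at a time. The argument is a nonlinear version of stable range elimination for matrices, as used in [3].

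**Lemma 3.3.** *Let $X$ be a compact subset of a finite union of $k$-dimensional affine subspaces. Every orientation-preserving diffeomorphism of $\mathbb R^d$ agrees near $X$ with a composition of at most $q$ slides of rank at most $7k$.*

*Proof.* Consider an isotopy of embeddings $h_t$ near $X$ such that $h_0=\mathrm{id}$ and $h_t(x)-x$ lies in a subspace $V$. Initially $V=\mathbb R^d$ and $h_1$ is the given map. If $\dim V\le7k$, Lemma 2.3(2) supplies a single slide. Otherwise we show how to lower $\dim V$ by $k$ using one slide of rank $4k$. This happens at most $q-1$ times.

*Step 1: the subspace.* The secants $h_t(x)-h_t(x')$, for distinct $x,x'\in X$, depend on at most $2k+1$ parameters. By Lemma 2.4, applied to their nonzero $V$-components, some $k$-dimensional $U_1\subset V$ contains none of them. Let $V'=V\cap U_1^\perp$, let $\pi_1$ be the orthogonal projection onto $U_1$, and put $\xi_t=\pi_1h_t^{-1}$. Since $Dh_t$ preserves $V$, the map
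$$\Lambda(x,t)=D\xi_t(h_t(x))|_V:V\to U_1$$
is onto.

We claim that for almost every $3k$-dimensional $U_2\subset V'$, the subspace $U=U_1\oplus U_2$ has two properties:

(a) $U$ contains no secant.

(b) $\Lambda(x,t)|_U$ is onto for every $(x,t)\in X\times[0,1]$.

A secant in $U$ would have a nonzero $V'$-component lying in $U_2$. The codimension of $U_2$ in $V'$ exceeds $2k+1$, so Lemma 2.4 gives (a).

If (b) fails, then $\Lambda^{\mathsf T}\alpha\perp U$ for some unit vector $\alpha\in U_1$. The $V'$-component of $\Lambda^{\mathsf T}\alpha$ is then nonzero and orthogonal to $U_2$. The parameters $(x,t,\alpha)$ have dimension $2k<3k$, so Lemma 2.4 gives (b).

*Step 2: elimination.* Use coordinates $(u,v)\in U\times U^\perp$, and let $\pi_2:U\to U_2$ be the orthogonal projection. The kernels of $\Lambda|_U$ form a vector bundle over $X\times[0,1]$ whose fiber at $t=0$ is $U_2$. This trivialization extends over $X\times[0,1]$. Projecting onto the kernel and then trivializing gives a continuous family $M(x,t):U\to U_2$ such that $\Lambda|_U+M$ is invertible and $M(x,0)=\pi_2$.

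By (a), the map $(x,t)\mapsto(v(h_t(x)),t)$ is a topological embedding. Tietze's theorem and smoothing give a smooth family $M_t(v)$, with $M_0\equiv\pi_2$, that approximates $M$ along this embedding well enough to preserve invertibility. Define
$$l_t(u,v)=\big(\xi_t(u,v)+M_t(v)u,\ v\big).$$
On $h_t(X)$ this map is injective, by (a), and has invertible derivative. By compactness, $h_t'=l_th_t$ is an isotopy of embeddings near $X$. It satisfies $h_0'=\mathrm{id}$ and $\pi_1h_t'=\pi_1$. Hence $h_t'(x)-x\in V'$.

*Step 3: extension of $l_1$ to a slide.* By (a), $h_1(X)$ is the graph of a continuous function $u=a(v)$ over a compact set $Y\subset U^\perp$. Write $l_1(a(v),v)=(b(v),v)$, and let $A(v)$ be the $u$-derivative of $l_1$ at this point. The $u$-derivatives of the maps $l_t$ show that $A:Y\to GL^+(U)$ is homotopic to the constant $I$. By the Tietze and Borsuk extension theorems, $a,b,A$ extend continuously to $U^\perp$, with $A$ still taking values in $GL^+(U)$. Put
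$$L(u,v)=\big(b(v)+A(v)(u-a(v)),\ v\big),\qquad r=L^{-1}l_1.$$
On $h_1(X)$ we have $r=\mathrm{id}$ and $D_ur=I$. For some $\rho>0$, therefore,
$$\|D_ur-I\|<\tfrac16,\quad |r-\mathrm{id}|<\tfrac\rho6\qquad\text{whenever } v\in Y,\ |u-a(v)|\le\rho.$$
These strict inequalities persist when $Y$ is enlarged to a small compact neighborhood and $a,b,A$ are replaced by close smooth approximations. Then $L$ is a slide along $U$.

Choose a cutoff $\chi$ supported in this enlarged region, equal to $1$ near $h_1(X)$, with $|\nabla_u\chi|\le2/\rho$. The map $\tilde r=\mathrm{id}+\chi\cdot(r-\mathrm{id})$ fixes $v$ and satisfies $\|D_u\tilde r-I\|\le\frac12$, so it is a slide along $U$. The slide $L\tilde r$ agrees with $l_1$ near $h_1(X)$. Hence $h_1=(L\tilde r)^{-1}h_1'$ near $X$. ∎

We can now answer Question 3. The proof starts by writing the target as a commutator with a displacement, a standard device in the study of diffeomorphism groups; see [1].

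**Theorem 3.4.** *Every target map agrees on $D$ with a composition of at most $q(2q+1)^2+1$ slides of rank at most $7k$.*

*Proof.* By Lemma 2.3(1), we may assume that the target is a compactly supported diffeomorphism $h$. Let $T$ be a translation along $e_1$ such that $T(D)$ misses $\operatorname{supp}h$. Choose a compactly supported vector field $Z$ parallel to $e_1$ whose time-one map $s$ equals $T^{-1}$ on $T(D)$. Then
$$h=(hsh^{-1})\,T\quad\text{on }D.$$

Write $x=(x_1,y)$. Let $\operatorname{supp}Z\subset J\times B$, with $J$ a compact interval and $B$ a closed ball. Split $\{2,\dots,d\}$ into at most $q$ sets of size at most $k$. Choose $\eta<1/(3\sqrt d)$ small enough for Lemma 3.2 to apply to each of these sets, with $K$ the closed $1$-neighborhood of $J\times B$.

Take $\chi_c$ and $\psi_c$ on $\mathbb R^{d-1}$ from Lemma 3.1, and let $s_c$ be the time-one map of $\chi_c(y)Z$. Since $y$ is constant along the flow, $s=s_1\cdots s_q$. It remains to factor each $hs_ch^{-1}$ into at most $(2q+1)^2$ slides.

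Fix $c$ and put $E=B\cap\operatorname{supp}\chi_c$. Lemma 3.3 applies to $X=J\times\psi_c(E)$. It gives a composition $g$ of at most $q$ slides that equals $h$ on a neighborhood $O$ of $X$.

Now choose a strict $\eta$-staircase $\psi$ so close to $\psi_c$ that $J\times\psi(E)\subset O$. This order of choices is allowed because the threshold in Lemma 3.2 does not depend on $\psi$. Let $P$ be the product of the slides that Lemma 3.2 gives for our index sets. On $J\times B$ we have $P(x_1,y)=(x_1,\psi(y))$. Also, $Q=hPh^{-1}$ is a composition of at most $2q^2$ slides.

The map $Ps_cP^{-1}$ is supported in $O$, so its conjugates by $g$ and by $h$ coincide. Therefore
$$hs_ch^{-1}=Q^{-1}\,g\,P\,s_c\,P^{-1}\,g^{-1}\,Q.$$
The right side has at most $4q^2+4q+1$ slides. ∎

## 4. Optimal Depth of Coupling Flows

We first recall what is known. Koehler, Mehta and Risteski [8] showed that, in even dimensions, three affine coupling layers approximate distributions in Wasserstein distance, and a bounded number represent every linear map of positive determinant. For nonlinear maps, the basic result is due to Teshima et al. [15].

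**Theorem 4.1 ([15]).** *On a compact set, every $C^2$ diffeomorphism of $\mathbb R^d$, $d\ge2$, agrees with some finite composition of invertible affine maps and $C^2$ diffeomorphisms that change one coordinate.*

Lyu et al. [10] estimated the number of factors by about $d(d-1)\ell$, where $\ell$ is the $C^1$ length of a path from the identity to the target. A recent study of spline couplings [4] obtains one depth for a class of targets with common bounds, and this depth depends on the bounds.

For affine couplings, [15] proves $L^p$ universality and conjectures that uniform universality fails, while [10] proves it with one padded coordinate. Cai and Tai [2] give a criterion for uniform universality of continuous-time flows. None of these results on nonlinear maps gives a depth independent of the target.

From now on,
$$d\ge80,\qquad k=\lfloor d/80\rfloor,\qquad n=10k.$$
Thus $8n\le d<16n$ and $q\le160$. The letter $C$ denotes absolute constants. By Theorem 3.4, it suffices to show that slides of rank at most $7k$ have cost at most $C$.

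The first lemma turns approximation into exact representation. Its factorization of maps near the identity is the one used in [15].

**Lemma 4.2.** *Let $U$ be a coordinate subspace, possibly $\mathbb R^d$. Let $g_j$ and $f$ be slides along $U$ such that $g_j\to f$ and $D_ug_j\to D_uf$ uniformly on compact sets. If $\operatorname{cost}(g_j)\le L$ for all $j$, then $\operatorname{cost}(f)\le L+1$.*

*Proof.* The approximation requirement is immediate. For exactness, fix a compact set $K$ and a compactly supported cutoff $\chi$ equal to $1$ near $K$. Put
$$r=\mathrm{id}+\chi\cdot(f^{-1}g_j-\mathrm{id}).$$
For large $j$, we have $\|D_ur-I\|\le\frac12$, and $r$ is uniformly close to the identity. Then $r^{-1}(K)\subset\{\chi=1\}$, so $f=g_jr^{-1}$ on $K$.

The maps $r^{(i)}=(r_1,\dots,r_i,x_{i+1},\dots,x_d)$ satisfy the same derivative bound, so they are slides along $U$. Each $r^{(i)}(r^{(i-1)})^{-1}$ is a single-coordinate layer. Hence $r^{-1}$ is a composition of $d$ such layers. ∎

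Next we factor matrices that depend on parameters. Vaserstein [16] bounded the number of elementary factors in terms of the dimensions. Dennis and Vaserstein [3] obtained an absolute number of triangular factors after sufficient enlargement of the matrix. We need an enlargement that is only linear in $n$.

The following proof starts from a block version of the product formula for Householder matrices [14] and then removes auxiliary dimensions two at a time. The approach was suggested by the spectral sections of Melrose and Piazza [11].

**Lemma 4.3.** *Let $\Omega\subset\mathbb R^n$ be a closed ball and let $R:\Omega\to SO(n)$ be smooth. There are an even $N\le2n$ and a smooth family $G(x)$ of invertible matrices of size $n+N$ such that*
$$G+G^{\mathsf T}=2(I_n\oplus0_N),\qquad R=I-2(G^{-1})_{11}.\tag{3}$$
*The subscript denotes the upper left $n\times n$ block.*

*Proof.* We first allow $N$ to be large. Subdividing a smooth homotopy from $R$ to $I$, write $R=R_1\cdots R_m$ with $m$ even and $\|R_j-I\|<1$. The matrices $G_j=2(I+R_j)^{-1}$ satisfy
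$$G_j+G_j^{\mathsf T}=2I,\qquad I-2G_j^{-1}=-R_j.$$
Let $G$ be block upper triangular, with diagonal blocks $G_j$ and all blocks above the diagonal equal to $2I$. With $E=(I,\dots,I)^{\mathsf T}$, we have $G+G^{\mathsf T}=2EE^{\mathsf T}$.

Given $y$, solve $Gz=Ey$ and put $y_j=y-2\sum_{i>j}z_i$. Then $G_jz_j=y_j$, so $y_{j-1}=-R_jy_j$. Since $m$ is even, $y_0=Ry$. This says that
$$R=I-2E^{\mathsf T}G^{-1}E.$$
Choose a constant invertible matrix $B$ with $BE=(I,0,\dots,0)^{\mathsf T}$. Replacing $G$ by $BGB^{\mathsf T}$ gives (3) with the even number $N=(m-1)n$.

Suppose now that $N>2n$. The lower right block $G_{22}$ is skew-symmetric. The map that sends $(x,y)\in\Omega\times\mathbb R^n$ to the last $N$ coordinates of $G(x)^{-1}(y,0)$ has null image. Choose a vector $a$ outside this image. Then $G_{22}(x)a\ne0$ for every $x$, since otherwise $G(x)(0,a)$ would have the form $(y,0)$.

The vectors $a$ and $G_{22}(x)a$ are orthogonal. Since $\Omega$ is contractible, their normalizations can be made the last two vectors of a smooth orthonormal frame of $\mathbb R^N$. In this frame (3) still holds, and
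$$G=\begin{pmatrix}G_0&W\\-W^{\mathsf T}&Z\end{pmatrix},$$
where $Z$ is an invertible skew-symmetric $2\times2$ matrix.

The Schur complement $G_0+WZ^{-1}W^{\mathsf T}$ has the same symmetric part as $G_0$. It is invertible, and its inverse is the corresponding upper left block of $G^{-1}$. It therefore satisfies (3) with $N-2$ in place of $N$. Repeat until $N\le2n$. ∎

This representation allows a bounded number of layers to apply a variable matrix.

**Lemma 4.4.** *Write points of $\mathbb R^d$ as $(x,y,w)$ with $x,y\in\mathbb R^n$. Let $A:\mathbb R^n\to GL^+(n)$ be smooth. On any compact set, the map $(x,y,w)\mapsto(x,A(x)y,w)$ agrees with a composition of $C$ affine coupling layers.*

*Proof.* Work over a large ball $\Omega$. At the end, the functions defining the layers are cut off near $\partial\Omega$. Call a matrix *positive* if its symmetric part is positive definite. Inverses and transposes of positive matrices are positive.

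Take the polar decomposition $A=RS$, in which $S$ is positive, and apply Lemma 4.3 to $R$. By (3),
$$-G^{-1}G^{\mathsf T}=I-2G^{-1}(I_n\oplus0_N)=\begin{pmatrix}R&0\\ *&I\end{pmatrix}.$$
For small $\varepsilon>0$, both factors of $G=(G+\varepsilon I)\cdot\big((G+\varepsilon I)^{-1}G\big)$ are positive on $\Omega$. In even dimension, $-I$ is the cube of a positive rotation.

Hence $A\oplus I_{2n}$ is a product of eight positive matrices and one unipotent triangular matrix, all smooth in $x$. Positive matrices have positive leading minors. Gaussian elimination writes each of them smoothly as a product of a positive diagonal matrix and two unipotent triangular matrices.

Enlarge $y$ to $3n$ coordinates, and let $z$ consist of $3n$ further coordinates. A positive diagonal matrix acts on $y$ by one layer.

For a unipotent triangular $L(x)$, put $\Delta=\operatorname{diag}(1,\dots,3n)$. The triangular matrix $\Delta L$ has distinct constant eigenvalues, so $\Delta L=Q\Delta Q^{-1}$ with $Q(x)$ smooth and unipotent. The three layers
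$$y\mapsto y+Qz,\qquad z\mapsto z-Q^{-1}y,\qquad y\mapsto y+Qz$$
compose to $W(y,z)=(Qz,-Q^{-1}y)$. This is Whitehead's identity, and it gives
$$L\oplus I=(\Delta^{-1}\oplus I)\,W\,(I\oplus\Delta)\,W^{-1}.$$
Every layer used changes at most $3n$ coordinates and reads at most $4n\le d/2$ others. ∎

We now use the lifting idea of [17], with unused coordinates serving as the extra dimensions. The three shears below are the zero-padding construction in [8]. Our extra coordinates carry data, so we first compress them, and Lemma 4.4 cancels the distortion that they undergo.

**Lemma 4.5.** *The following maps have cost at most $C$:*

1. *orientation-preserving diffeomorphisms of at most $n$ coordinates, extended by the identity;*
2. *orientation-preserving affine maps;*
3. *maps that apply an increasing diffeomorphism of $\mathbb R$ to each coordinate.*

*Proof.* For (1), we may assume that the map $\phi$ acts on exactly $n$ coordinates $x$. Let $y$ consist of $n$ others. Apply in order the layers
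$$y\mapsto\varepsilon y,\quad y\mapsto y+\phi(x),\quad x\mapsto x+y-\phi^{-1}(y),\quad y\mapsto y-x,\quad y\mapsto y/\varepsilon.$$
With $e=\phi^{-1}(\phi(x)+\varepsilon y)-x$, their composition is
$$(x,y)\mapsto\big(\phi(x)+\varepsilon y-e,\ e/\varepsilon\big).$$
As $\varepsilon\to0$, this converges in $C^1$ on compact sets to $(\phi(x),D\phi(x)^{-1}y)$. Precompose with the map of Lemma 4.4 for $A=D\phi$. The limit becomes $\phi\times\mathrm{id}$, and Lemma 4.2 applies with $U=\mathbb R^d$.

For (2) and (3), split the coordinates into at most $16$ consecutive groups of size at most $n$. Then (3) follows from (1), and so does the case of translations.

A matrix of positive determinant is a product of four positive matrices, by polar decomposition and a cube root of the rotation. It is therefore a product of eight triangular matrices with positive diagonal. Each of these is a product of boundedly many shears between two groups and maps of type (1). ∎

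A slide changes few coordinates, but it may depend on all of them. A second use of compression removes this dependence.

**Lemma 4.6.** *Every slide of rank at most $8k$ has cost at most $C$.*

*Proof.* By Lemma 4.5(2), we may assume that $U$ is spanned by the first $8k$ coordinate vectors. By Lemma 2.3(3), we may assume that the slide $h(u,v)=(h_v(u),v)$ is compactly supported. On any given compact set, $h$ equals
$$H=hT^{-1}h^{-1}T,$$
where $T$ is translation by $\kappa e_1$ and $\kappa$ is large. It suffices to bound the cost of $H$.

For $\eta>0$, apply Lemma 3.1 in the variable $v$ and put $s_c(u,v)=(u-\kappa\chi_c(v)e_1,v)$. Then
$$H=\Big(\prod_c hs_ch^{-1}\Big)T.$$

*Step 1: the cost of $s_c$.* This map is one single-coordinate layer, so only approximation is at issue. Write $\chi_c=\prod_j\beta_j(N_j(v))$ as in Lemma 3.1(2), where each $N_j$ is a sum of functions of one coordinate. Let $D_j$ multiply $u_1$ by $\beta_j(N_j(v))+\varepsilon$. The conjugate of $T^{-1}$ by $\prod_jD_j$ tends to $s_c$ as $\varepsilon\to0$.

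To approximate $D_j$, apply $u_2\mapsto\delta u_2+N_j(v)$, multiply $u_1$ by $\beta_j(u_2)+\varepsilon$, and undo the first map. The first map takes two affine coupling layers, each adding half of the terms of $N_j$. These five layers tend to $D_j$ as $\delta\to0$. The same works for $D_j^{-1}$. Hence $\operatorname{cost}(s_c)\le C$.

*Step 2: replacing $h$ on $\operatorname{supp}\chi_c$.* Let $E=\{v\in\operatorname{supp}\chi_c:|v|\le1/\eta\}$ and $Y=\psi_c(E)$. The secants of $Y$ depend on fewer than $2k$ parameters. By Lemma 2.4, some linear surjection $\pi$ onto $\mathbb R^{2k}$ is injective on $Y$.

Extend and smooth its inverse to obtain a smooth map $\sigma$ with $|\sigma\pi(y)-y|<\eta$ on $Y$. For a strict $\eta$-staircase $\psi$ close enough to $\psi_c$, the point $\hat v=\sigma\pi\psi(v)$ satisfies
$$|\hat v-v|\le(3\sqrt d+1)\eta\qquad\text{for } v\in E.\tag{4}$$
Define $g_c(u,v)=(h_{\hat v}(u),v)$.

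Let $\Theta$ fix $u$ and apply to $v$ first $\psi$ and then a matrix of positive determinant whose first $2k$ rows are $\pi$. Then $\Theta g_c\Theta^{-1}$ is the map
$$(u,z)\mapsto(h_{\sigma(z)}(u),z)$$
of $10k=n$ coordinates, extended by the identity. Lemma 4.5 gives $\operatorname{cost}(g_c^{\pm1})\le C$.

*Step 3: convergence.* The slide $H_\eta=\big(\prod_cg_cs_cg_c^{-1}\big)T$ has cost at most $C$. Over $v$, its $c$-th factor acts by
$$u\mapsto h_{\hat v}\big(h_{\hat v}^{-1}(u)-\kappa\chi_c(v)e_1\big).$$
The corresponding factor of $H$ has $v$ in place of $\hat v$. If $\chi_c(v)=0$, both are the identity. Otherwise (4) applies once $|v|\le1/\eta$.

The first and second derivatives of $h^{\pm1}$ are bounded. Thus $H_\eta\to H$ and $D_uH_\eta\to D_uH$ uniformly on compact sets as $\eta\to0$. Lemma 4.2 finishes the proof. ∎

Combining this lemma with Theorem 3.4 answers Question 1. The lower bound uses the classical method of counting Taylor coefficients.

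**Theorem 4.7.** *There is an absolute constant $C$ such that the following hold for all $d\ge80$.*

1. *Every target map agrees on $D$ with a composition of at most $Cd$ single-coordinate layers.*
2. *Some target map on the unit ball is not a composition of fewer than $d$ autoregressive layers, even if arbitrary affine maps are inserted before, between and after them.*

*Proof.* By Theorem 3.4 with $q\le160$ and by Lemma 4.6, the target agrees on $D$ with a diffeomorphism of cost at most $C$. This proves (1).

For (2), consider a composition of $d-1$ autoregressive layers and $d$ affine maps. Its Taylor coefficients of order at most $r$ at the origin are polynomial functions of two sets of numbers. These are the entries of the affine maps, and the Taylor coefficients of order at most $r$ of each layer at the point where it is evaluated. Their total number is
$$d(d^2+d)+(d-1)\sum_{i=1}^d\binom{r+i}{i}=(d-1+o(1))\binom{r+d}{d}\qquad(r\to\infty).$$
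The space of polynomial maps of degree at most $r$ has dimension $d\binom{r+d}{d}$. For large $r$, the attainable Taylor polynomials therefore form a null set. All polynomial maps in this space that are close enough to the identity are target maps on the unit ball. Almost all of them prove (2). ∎

The approximation part of the same cost bound answers Question 2.

**Theorem 4.8.** *There is an absolute constant $L$ with the following property. For every $d\ge80$, every target map $f$ and every $\varepsilon>0$, some RealNVP network $\Phi$ of depth $L$ satisfies*
$$\sup_{x\in D}|\Phi(x)-f(x)|<\varepsilon.$$
*The functions $s,t$ in its layers can be taken to be ReLU networks with one hidden layer.*

*Proof.* As above, $f$ is a uniform limit on $D$ of compositions of $C$ affine coupling layers. Consider one of these layers, with index sets $I,J$. Enlarge $J$ to size $\lfloor d/2\rfloor$, keeping it disjoint from $I$. Pair the indices of $J\setminus S_1$ with those of $S_1\setminus J$.

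The simultaneous quarter turns $(x_i,x_j)\mapsto(x_j,-x_i)$ of these pairs are a product of three linear shears between $S_1$ and $S_2$. Conjugation by this product turns the layer into one that reads $S_1$ and changes $S_2$. So each layer is a composition of seven layers with the fixed mask. Insert identity layers to make the masks alternate and the depth equal to $L$.

Finally, one-hidden-layer ReLU networks approximate each $s$ and $t$ uniformly on compact sets, and composition preserves this convergence. ∎

We close with two examples. The first applies Theorem 4.8 to classification. The second shows that a restriction on the dimension is needed.

**Example 4.9.** Let compact datasets $K_1,\dots,K_m\subset\mathbb R^d$, $d\ge80$, lie in the interiors of disjoint smoothly embedded balls. Theorem 3.5 of [17] composes flows to move them into distant open balls, which we may place in disjoint parallel slabs. By Theorem 4.8, a RealNVP network of depth $L$ also moves them into these balls. The depth needed to separate them linearly thus depends neither on $d$, nor on $m$, nor on how the datasets wind around one another.

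**Example 4.10.** On the unit disc of $\mathbb C=\mathbb R^2$, let $f_N(w)=e^{4\pi iN|w|^2}w$ for an integer $N\ge1$. For an embedding $g$, let $\alpha(g)$ be the net change in the argument of $g(r)-g(0)$ as $r$ runs from $\frac12$ to $1$. Then $\alpha(\mathrm{id})=0$ and $\alpha(f_N)=3\pi N$.

A single-coordinate layer never turns a secant into a negative multiple of itself, so it changes $\alpha$ by less than $2\pi$. If $|g-f_N|<\frac14$ on the disc, then $|\alpha(g)-3\pi N|<\pi$. Such a $g$ therefore needs more than $N$ layers, and no depth bound holds in the plane.

After padding, the obstruction disappears. Theorems 4.7 and 4.8 apply to $f_N\times\mathrm{id}$ in $\mathbb R^{80}$, with bounds independent of $N$. The same padding applies to any target of dimension below $80$.
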